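\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{A Gradient-Free Method Is Near-Optimal Among All Protocols for Convex Sums of Non-Convex Cost Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents on a directed graph wish to minimize a convex average of Lipschitz local costs, each of which may be non-convex. Such problems arise when private costs are hidden behind masks that sum to zero. We determine, up to logarithmic factors and on every strongly connected graph, the best accuracy attainable in high dimension after $T$ communication rounds. It is $LR$ times the average of $\min\{1,\dist(i,j)/T\}^{1/2}$ over all pairs of agents, where $L$ is the Lipschitz constant and $R$ bounds the norm of a minimizer. A gradient-free method with short messages attains this accuracy. The lower bound makes no oracle or linear-span assumption. It holds for all randomized protocols, even if each agent knows its whole cost function, computes without limit, and sends messages of length exponential in the dimension. Hence accuracy $\epsilon$ takes $\tilde\Theta(\epsilon^{-2})$ rounds, whereas $O(\epsilon^{-1})$ rounds are known to suffice for convex local costs.
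\end{abstract}

\section{Introduction}
The running time of a multi-agent optimization method is often dominated by its number of communication rounds. For non-smooth convex local costs, local computation can replace much of this communication: $O(1/\epsilon)$ rounds give accuracy $\epsilon$, although the subgradient method takes order $1/\epsilon^2$ steps \cite{AS,LLZ,Scaman}. Pang and Hu \cite{PH} studied a wider class, in which the local costs are merely Lipschitz and only their sum is convex. They proved that a gradient-free method converges to a neighborhood of the optimum on any strongly connected directed graph. Their analysis is asymptotic, and it leaves open what is lost by giving up local convexity and what is lost by giving up gradients.

This paper answers both questions for communication rounds. Giving up local convexity squares the dependence on $1/\epsilon$, whatever the algorithm. Giving up gradients then costs at most logarithmic factors.

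\subsection{Motivating Example}\label{sec:motivation}
The following privacy scheme appears in \cite{GV,PH}. Agent $i$ owns a convex cost $F_i$. It sends a function $F_{i,j}$ to each out-neighbor $j$, and from then on works only with
\begin{equation}\label{eq:mask}
f_i=F_i-\sum_{j:\,i\to j}F_{i,j}+\sum_{j:\,j\to i}F_{j,i}.
\end{equation}
The masks cancel in the sum, so the minimizers do not change, but $f_i$ need not be convex.

Here an agent has a complete description of $f_i$. It may minimize $f_i$ globally, compute its convex envelope, or transmit a compressed version of it. A lower bound for gradient-type methods would therefore not show that masking is expensive. For that, one needs a bound that holds for every protocol.

\subsection{Literature Review}
Gade and Vaidya \cite{GV} proved convergence for convex sums of non-convex costs with Lipschitz gradients. Accelerated methods are available for smooth costs; see \cite{LL} and its references. For non-smooth costs, the closest work besides \cite{PH} is that of Scaman \emph{et al.} \cite{Scaman}. They observed that distributed randomized smoothing needs only a convex sum. On a graph of diameter $\Delta$ in dimension $d$, it takes $O(\Delta d^{1/4}LR/\epsilon)$ rounds, while the subgradient method takes $O(\Delta(LR/\epsilon)^2)$. Their lower bound of order $\Delta LR/\epsilon$, like the multi-round bounds of Arjevani and Shamir \cite{AS}, uses convex local costs and restricts the iterates to certain linear spans. Bounds for unrestricted protocols, such as those in \cite{TL,VWW,AK}, concern the total number of bits. We know of no earlier lower bound for this class, in either model, that approaches $1/\epsilon^2$ rounds.

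The contributions are the following.
\begin{enumerate}
\item We prove a lower bound for arbitrary randomized protocols (Theorem~\ref{thm:lower}). Already for two agents, accuracy $\epsilon$ requires either $\tilde\Omega((LR/\epsilon)^2)$ rounds or exponentially long messages.
\item We give a gradient-free method that matches the lower bound up to logarithmic factors (Theorem~\ref{thm:upper}).
\item The bounds match on every strongly connected directed graph and for every number of rounds. The relevant network parameter is the squared mean of the square roots of the distances, which can be much smaller than the diameter or the mean distance.
\end{enumerate}

Several earlier ideas enter the proofs. The hard functions start from Nemirovski's maximum of shifted coordinates \cite{Nem}, with extra convex terms that hide some pieces, in the spirit of the wall function of \cite{Bubeck}. The communication argument combines pointer chasing \cite{NW} with the conditional information method for the gap-$\ell_\infty$ problem \cite{BJKS}; pointers hidden in noise also appear in \cite{ACK}. The main new ingredient is a tree of convex functions whose increments can be added with arbitrary signs while the Lipschitz constant stays polylogarithmic (Lemmas~\ref{lem:sparse} and~\ref{lem:embed}). The method uses pipelined delayed gradients \cite{AD} and adds the iterates of several online learners, as in \cite{Cut}.

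Sec.~\ref{sec:problem} defines the problem and collects preliminaries. Sec.~\ref{sec:main} presents the method and both bounds, and Sec.~\ref{sec:examples} applies them to examples.

\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm, $\mathbb B(r)$ is the closed ball of radius $r$ about $0$, $a_+=\max\{a,0\}$, and $[M]=\{1,\dots,M\}$. Total variation distance is denoted by $\TV$, and $\log$ has base $2$. The constants $c,C$ and those in $O(\cdot)$ are absolute. A tilde hides logarithmic factors.

\section{Problem Formulation}\label{sec:problem}

\subsection{Problem Definition}
There are $n\ge2$ agents on a directed graph $\mathcal G$, and their task is
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
The assumptions are those of \cite{PH}, with a bound on the norm of a minimizer added. Errors for the unnormalized sum used there are $n$ times larger.

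\begin{Assumption}\label{as:graph}
Every agent can reach every other agent along a directed path.
\end{Assumption}
\begin{Assumption}\label{as:cost}
Each $f_i:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz. The function $f$ is convex and attains its minimum $f^\star$ at some $x^\star\in\mathbb B(R)$.
\end{Assumption}

A \emph{$(T,b)$-protocol} runs for $T\ge1$ synchronous rounds, and in each round every link carries $b\ge1$ bits. A message is an arbitrary function of the sender's entire cost function, the messages it has received, and shared randomness. The graph and the parameters are known to all. At the end, one agent designated by the protocol outputs a point $\hat x$. The \emph{error} is $\E[f(\hat x)]-f^\star$.

Let $\dist(i,j)$ be the length of a shortest directed path from $i$ to $j$, and let $\dist(A,B)$ be its minimum over $i\in A$, $j\in B$. Define
\begin{equation}\label{eq:Psi}
\psi(r)=\min\{1,r/T\}^{1/2},\qquad
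\Psi=\frac1{n^2}\sum_{i,j=1}^n\psi(\dist(i,j)).
\end{equation}
The function $\psi$ is nondecreasing and subadditive, and $\psi(\lambda r)\le\sqrt\lambda\,\psi(r)$ for $\lambda\ge1$. Also $\Psi\ge1/(2\sqrt T)$.

\subsection{Preliminaries}
For $\mu>0$, let $F_\mu(x)$ be the average of $F$ over the ball of radius $\mu$ about $x$. With $\zeta$ uniform on the unit sphere, the two-point oracle is
\begin{equation}\label{eq:oracle}
g_F(x)=\frac d{2\mu}\big(F(x+\mu\zeta)-F(x-\mu\zeta)\big)\zeta .
\end{equation}

\begin{Lemma}\label{lem:smooth}
(see \cite{FKM,Shamir}) If $F$ is $L$-Lipschitz, then
\begin{enumerate}
\item $F_\mu$ is $L$-Lipschitz, $|F_\mu-F|\le\mu L$, and $F_\mu$ is convex when $F$ is;
\item $\nabla F_\mu(x)=\E[g_F(x)]$, and hence $\nabla F_\mu$ is $(dL/\mu)$-Lipschitz;
\item $\|g_F(x)\|\le dL$ and $\E[\|g_F(x)\|^2]=O(dL^2)$.
\end{enumerate}
On a given ball, these conclusions need the hypotheses only on its $\mu$-neighborhood.
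\end{Lemma}

The next lemma extends functions beyond a ball in a way that respects sums.

\begin{Lemma}\label{lem:extend}
Let $F$ be $\ell$-Lipschitz on $\mathbb B(r)$ with $F(0)=0$. Put $\gamma=\gamma(x)=\max\{1,\|x\|/r\}$ and
\[
\hat F(x)=\gamma F(x/\gamma)+2\ell r(\gamma-1).
\]
Then $\hat F$ extends $F$, is $5\ell$-Lipschitz on $\mathbb R^d$, and satisfies $\hat F(x)\ge F(x/\gamma)$. If $F$ is convex, so is $\hat F$. The map $(F,\ell)\mapsto\hat F$ is additive.
\end{Lemma}
\begin{Proof}
Additivity is clear, and $\hat F(x)\ge F(x/\gamma)$ follows from $|F|\le\ell r$. For two points $x,x'$, put $y=x/\gamma$ and $y'=x'/\gamma'$. Then $r|\gamma-\gamma'|\le\|x-x'\|$ and $\gamma'\|y-y'\|\le2\|x-x'\|$, which gives the Lipschitz bound. A convex $F$ is the supremum of supporting affine functions $\langle p,x\rangle+a$ with $\|p\|\le\ell$, and these have $a\ge-2\ell r$. Thus $\hat F$ is the supremum of the convex functions $\langle p,x\rangle+(a+2\ell r)\gamma(x)-2\ell r$.
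\end{Proof}

We also need two groups of agents that account for $\Psi$. The proof uses region growing \cite{LR}.

\begin{Lemma}\label{lem:graph}
Under Assumption~\ref{as:graph}, there are disjoint sets of agents $A,B$ with $|A|=|B|$ and
\[
\frac{|A|}n\,\psi(\dist(A,B))\ge\frac{\Psi}{48\lceil\log n\rceil}.
\]
\end{Lemma}
\begin{Proof}
Put $\lambda=\lceil\log n\rceil$. Let $S$ be the maximum of $n^{-1}\min\{|A|,|B|\}\psi(\dist(A,B))$ over disjoint nonempty sets. Since the larger set can be shrunk, it suffices to prove $\Psi\le48\lambda S$.

Let $r\ge0$ be the least integer for which some agent $o$ has at least $n/4$ agents in both its in-ball and its out-ball of radius $r$. By subadditivity,
\[
\Psi\le\frac1n\sum_i\psi(\dist(o,i))+\frac1n\sum_i\psi(\dist(i,o)).
\]
In the first average, agents at distance at most $4r$ contribute at most $2\psi(r)$. Split the others into at most $\lambda$ classes with $\dist(o,i)\in[2^j,2^{j+1})$, where necessarily $2^j>2r$. Such a class is at distance at least $2^{j-1}$ from the out-ball and is at most four times as large. It therefore contributes at most $8S$. The second average is symmetric, so $\Psi\le4\psi(r)+16\lambda S$.

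It remains to bound $\psi(r)$ when $r\ge1$. Every agent then has an in-ball or an out-ball of radius $r-1$ with fewer than $n/4$ agents. Put $a=\lfloor(r-1)/\lambda\rfloor$, and let $U$ initially contain all agents. Pick an agent in $U$, and intersect $U$ with its balls of radii $0,a,\dots,\lambda a$ in the direction where they are small. For some two consecutive radii, the size at most doubles. Call the smaller set a core, and remove the larger set from $U$. The distance from the core to the new $U$ (for out-balls), or from the new $U$ to the core (for in-balls), is at least $a+1\ge r/\lambda$.

Repeat until at least $n/2$ agents have been removed. More than $n/4$ agents remain, and the cores of one of the two directions contain at least $n/8$ agents in total. Hence $S\ge\psi(r/\lambda)/8\ge\psi(r)/(8\sqrt\lambda)$, which completes the proof.
\end{Proof}

\section{Main Results}\label{sec:main}
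We first describe and analyze the method. We then show that no protocol improves on it by more than logarithmic factors.

\subsection{Multiscale Gradient-Free Method}
For a root agent $o$, put
\[
\tau_i=\min\{T,\ \dist(o,i)+\dist(i,o)\},\qquad \bar\tau=\frac1n\sum_i\sqrt{\tau_i}.
\]
Choose $o$ to minimize $\bar\tau$. Averaging over the choices of $o$ gives $\bar\tau\le2\sqrt T\,\Psi$, and clearly $\bar\tau\ge1/2$. Set
\[
q=\lceil\log 2T\rceil,\qquad\mu=R/T,\qquad\eta=\frac R{Lq^{3/2}\bar\tau\sqrt T}.
\]

At each time $t=0,\dots,T-1$, the root sends a point $x_t$ down a shortest-path out-tree. On receiving it, agent $i$ averages $d$ independent copies of $g_{f_i}(x_t)$. It rounds each coordinate, randomly and without bias, to an adjacent multiple of $L/\sqrt d$. The result $g_t^i$ travels to the root along a shortest-path in-tree, and vectors that meet on the way are added. Put $g_t^i=0$ for $t\notin\{0,\dots,T-1\}$. At time $s<T$, the root thus knows
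\begin{equation}\label{eq:G}
G_s=\frac1n\sum_{i=1}^n g^i_{s-\tau_i}.
\end{equation}

For $0\le j\le q$, partition $\{0,\dots,2^q-1\}$ into consecutive \emph{$j$-blocks} of length $2^j$. Let $S_t^j$ be the sum of $G_s$ over those $s<t$ that lie in the $j$-block of $t$. The iterates and the output are
\begin{equation}\label{eq:update}
x_t=-\eta\sum_{j=1}^qS_t^j,\qquad\hat x=\frac1T\sum_{t=0}^{T-1}x_t.
\end{equation}
The term $j=q$ alone is delayed gradient descent. The other terms restart at dyadic times, and they supply the negative terms in the analysis that pay for the delays.

\subsection{Convergence Analysis}
\begin{Theorem}\label{thm:upper}
Under Assumptions~\ref{as:graph} and~\ref{as:cost}, the method \eqref{eq:update} is a $(T,b)$-protocol with $b=O(d\log(ndT))$. Each agent uses at most $2d$ function values per round, and
\[
\E[f(\hat x)]-f^\star\le C\,LR\,\Psi\,\log^{3/2}(2T).
\]
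\end{Theorem}
\begin{Proof}
A link carries at most two vectors per round. By Lemma~\ref{lem:smooth}-(3), their entries are known multiples of integers bounded by a polynomial in $n,d,T$. This gives the bound on $b$. The same lemma shows that, given the earlier estimates, $g_t^i$ has mean $\nabla(f_i)_\mu(x_t)$ and second moment $O(L^2)$.

For the analysis, generate all $g_t^i$ with $0\le t<T$, including those that never arrive, and extend \eqref{eq:G} and \eqref{eq:update} to all times below $2^q$. Every agent evaluates $g_t^i$ at the same point $x_t$, so convexity of $f_\mu$ gives
\begin{equation}\label{eq:regret}
T\big(\E[f(\hat x)]-f^\star-2\mu L\big)\le\E[Z],\qquad Z=\frac1n\sum_{i,t}\langle g_t^i,x_t-x^\star\rangle .
\end{equation}
Grouping the estimates by arrival time yields
\begin{equation}\label{eq:split}
Z=\sum_s\langle G_s,x_s-x^\star\rangle+\frac1n\sum_{i}\sum_{t<T}\langle g_t^i,x_t-x_{t+\tau_i}\rangle .
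\end{equation}

Let $V_j$ be the sum of $\|\sum_{s\in J}G_s\|^2$ over all $j$-blocks $J$, and let $V=\sum_{j=0}^{q-1}V_j$. Expanding the squares gives $\sum_s\langle G_s,S_s^j\rangle=(V_j-V_0)/2$. Also $-\langle\sum_sG_s,x^\star\rangle\le R^2/(2\eta)+\eta V_q/2$. Therefore
\begin{equation}\label{eq:first}
\sum_s\langle G_s,x_s-x^\star\rangle\le\frac{R^2}{2\eta}+\frac\eta2(q+1)V_0-\frac\eta2V .
\end{equation}

For the second term of \eqref{eq:split}, define $Y_t^j$ for $0\le j<q$ as follows. If the $j$-block of $t$ is the right half of a $(j+1)$-block, $Y_t^j$ is the sum of $G_s$ over the left half. Otherwise $Y_t^j=0$. Then $x_t=-\eta\sum_{j<q}(q-j)Y_t^j$, and $Y^j_t$ is constant on each $j$-block. Among the pairs $(t,t+\tau)$ that lie in different $j$-blocks, a given block contains $t$ at most $\tau$ times and $t+\tau$ at most $\tau$ times. Hence $\sum_{t<T}\|Y_t^j-Y_{t+\tau}^j\|^2\le4\tau V_j$ for $\tau\le T$, and
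\[
\Big(\sum_{t<T}\|x_t-x_{t+\tau}\|^2\Big)^{1/2}\le2\eta q\sqrt\tau\sum_{j<q}\sqrt{V_j}\le2\eta q^{3/2}\sqrt{\tau V}.
\]
Put $W=\frac1n\sum_i\sqrt{\tau_i}\,(\sum_t\|g_t^i\|^2)^{1/2}$. The second term of \eqref{eq:split} is then at most
\[
2\eta q^{3/2}W\sqrt V\le\frac\eta2V+2\eta q^3W^2 .
\]
Adding \eqref{eq:first} cancels $V$. Minkowski's inequality gives $\E[V_0]=O(TL^2)$ and $\E[W^2]=O(\bar\tau^2TL^2)$. Thus
\[
\E[Z]\le\frac{R^2}{2\eta}+O(\eta q^3\bar\tau^2TL^2)=O(LRq^{3/2}\bar\tau\sqrt T).
\]
The claim follows from \eqref{eq:regret}, $\bar\tau\le2\sqrt T\Psi$, and $\mu L\le2LR\Psi$.
\end{Proof}

\subsection{Lower Bound for Arbitrary Protocols}
The usual hard functions have short descriptions, which an unrestricted agent could simply transmit. We therefore hide a hard function along one path of a large tree. Both parties also hold decoys at all other nodes, and the decoys almost cancel in the sum. We first show that finding the path takes many rounds. We then show that the decoys can be added without a large Lipschitz constant.

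Fix $N=2^k$ with $k\ge3$, and integers $M\ge2$ and $m\ge1$. The nodes of the tree $\mathcal T$ are the words over $[M]$ of length at most $N$. The root is $\varnothing$, the depth of $w$ is $|w|$, its children are $wc$ for $c\in[M]$, and its ancestor at depth $i$ is $w_i$. We write $u\preceq w$ if $u$ is a prefix of $w$.

\subsubsection{Finding a hidden path}
A \emph{label} is a pair $(c,s)\in[M]\times\{-m,\dots,m\}$, where all pairs $(c,0)$ are identified with a single \emph{blank} label. Alice and Bob each hold a label at every internal node.

The \emph{background} labels are drawn independently at each internal node $u$. Draw $D_u=(c_u,s_u,\pi_u)$ uniformly from $[M]\times\{-m,\dots,m-1\}\times\{\mathrm A,\mathrm B\}$, and draw a uniform bit $\xi_u$. The labels of Alice and Bob are, respectively,
\[
\begin{array}{ll}
(c_u,s_u+\xi_u)\ \text{ and }\ (c_u,s_u)&\quad\text{if }\pi_u=\mathrm A,\\
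(c_u,s_u+1)\ \text{ and }\ (c_u,s_u+\xi_u)&\quad\text{if }\pi_u=\mathrm B.
\end{array}
\]
Let $P$ be an independent uniform leaf. To \emph{plant} sequences $\alpha,\beta\in\{-m,\dots,m\}^N$ means to overwrite the two labels at $P_i$ by $(c,\alpha_i)$ and $(c,\beta_i)$ for $0\le i<N$, where $P_{i+1}=P_ic$. The \emph{hard distribution} plants
\[
\alpha^\star=(m,0,m,0,\dots),\qquad\beta^\star=(0,-m,0,-m,\dots).
\]

\begin{Lemma}\label{lem:path}
Consider a two-party protocol with $r<N/2$ messages, in a fixed speaking order and of fixed total length $\mathcal B$ bits, whose last message is a guess of the last letter of $P$. Under the hard distribution, the guess is correct with probability at most
\[
\frac1M+2^{r+1}\theta,\qquad\text{where}\quad\theta=8mN(8m)^N\sqrt{\mathcal B/M}.
\]
\end{Lemma}
\begin{Proof}
By fixing the coins, we may assume that the protocol is deterministic. Let $\omega$ consist of $P$ and all $D_u$ with $u\not\preceq P$. Let $\Pi_t^\omega(\alpha,\beta)$ be the law of the first $t$ messages given $\omega$, when $(\alpha,\beta)$ is planted. Define the pseudometric
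\[
\delta_t\big((\alpha,\beta),(\alpha',\beta')\big)=\E_\omega\big[\TV\big(\Pi_t^\omega(\alpha,\beta),\Pi_t^\omega(\alpha',\beta')\big)\big].
\]
It is nondecreasing in $t$.

\emph{Step 1.} Suppose that $(\alpha,\beta)$ and $(\alpha',\beta')$ agree before coordinate $j$, that all four sequences vanish at $j$, and that $\alpha=\beta$ and $\alpha'=\beta'$ after $j$. We claim that their $\delta_r$-distance is at most $\theta$. We may assume $j<N-1$.

Draw only $P_j$. Plant the common values at $P_0,\dots,P_j$, and keep the background everywhere else. This is well defined because both labels at $P_j$ are blank. Let $D$ collect the variables $D_u$ of the unplanted nodes, and let $\Pi$ be the transcript. From each child $v$ of $P_j$, follow the letters $c_u$ down to a leaf, and let $\Xi_v$ be the vector of bits $\xi_u$ along the way. These $M$ paths are disjoint, so the vectors $\Xi_v$ are independent given $(P_j,D)$. Consequently their mutual informations satisfy
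\[
\sum_vI(\Xi_v;\Pi\mid P_j,D)\le\mathcal B .
\]

Now choose $v$ uniformly, and let $P$ be the end of its path. Then $\omega$ has its original law, and the triples $(s_u,\pi_u,\xi_u)$ on this path below $P_j$ are uniform and independent of $\omega$. Compare the law of $\Pi$ given $(P_j,D,v,\Xi_v)$ with its law given $(P_j,D,v)$. By Pinsker's and Jensen's inequalities, their expected total variation distance is at most $\sqrt{\mathcal B/M}$. The first law is $\Pi_r^\omega$ of the planted pair that the triples determine.

Each value of the list of triples has probability at least $(8m)^{-N}$. Hence two planted pairs that arise from the same values $(s_u,\pi_u)$ are at $\delta_r$-distance at most $2(8m)^N\sqrt{\mathcal B/M}$. Such moves change one coordinate along $(s,s),(s+1,s),(s+1,s+1)$, in either direction. At most $4mN$ of them connect the two given pairs, which proves the claim.

\emph{Step 2.} Group the coordinates into consecutive couples. Call $(\alpha,\beta)$ \emph{admissible} if each of the two sequences has a zero in every couple. Let $e_t$ be the largest $\delta_t$-distance between admissible pairs that agree on the first $t$ couples. Then $e_0=0$. We show that $e_{t+1}\le2e_t+2\theta$ for $t<r$.

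Suppose that Alice sends message $t+1$; the other case is symmetric. Given $\omega$, her input depends on $\alpha$ and the bits with $\pi_u=\mathrm A$. Bob's input depends on $\beta$ and the remaining bits, which are independent of hers. The inputs that produce a given transcript form a rectangle. Hence the conditional law of her next message, given $\omega$ and the first $t$ messages, does not depend on $\beta$.

Take an admissible $(\alpha,\beta)$, and replace $\beta$ by $\alpha$ after the first $t$ couples. By the preceding observation, this moves the pair by at most $e_t$ in $\delta_{t+1}$. The two sequences now share a zero in couple $t+1$ and are equal from there on. By Step 1, setting both to zero after that couple moves the pair by at most $\theta$. The resulting pair depends only on the first $t+1$ couples of $(\alpha,\beta)$. The recursion follows by the triangle inequality, and so $e_r\le2^{r+1}\theta$.

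\emph{Step 3.} Since $r<N/2$, setting the last couple of $(\alpha^\star,\beta^\star)$ to zero changes the success probability by at most $e_r$. After this change, both labels at $P_{N-1}$ are blank. The last letter of $P$ is then independent of the inputs and is guessed with probability $1/M$.
\end{Proof}

\subsubsection{A tree of convex functions}
For $z\in\mathbb R^{\mathcal T}$, define from the leaves upward
\[
y_u=(|z_u|-1)_+,\qquad h_u=\max\Big\{y_u,\Big(\sum_ch_{uc}^2\Big)^{1/2}\Big\},
\]
where the sum is empty at a leaf. For $v\ne\varnothing$, let $\sigma_v$ be the Euclidean norm of the values $h_{v'}$ over the siblings $v'\ne v$ of $v$. All these functions of $z$ are nonnegative and convex. We have $|z_u|\le h_u+1$, and $h$ does not increase down the tree. Moreover, $\sum h_v^2\le h_u^2$ for any set of pairwise incomparable nodes $v\succeq u$.

Put $\kappa=8k$. A \emph{dyadic interval} is $I=[s,t]\subseteq[0,N]$ with $t-s=2^r$, $1\le r\le k$, and $s$ divisible by $2^r$. Its weight is $\kappa_I=\kappa+4r$, so $\kappa_I+2\le2\kappa$. To a node $w$ we assign the \emph{step pieces}
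\[
p_v=-z_v-3|v|+\kappa\sigma_v\qquad(\varnothing\ne v\preceq w)
\]
and, for each dyadic $I=[s,t]$ with $s\le|w|$, the \emph{interval piece}
\[
p_{I,w}=-z_{w_s}-3s+\kappa_I\max\{h_v:\ v\succeq w_s,\ |v|=t,\ v\not\preceq w\}.
\]
Let $\phi_w(z)$ be the maximum of all these pieces. It is convex.

The penalties in the step pieces ensure that only a few branches matter at any point $z$. The interval pieces ensure that, along these branches, only a few depths matter.

The \emph{base} of $p_v$ is the parent of $v$, and its weight is $\kappa$. The base of $p_{I,w}$ is $w_s$, and its weight is $\kappa_I$. Every piece $p$ with weight $\kappa'$ and base $\succeq u$ satisfies
\begin{equation}\label{eq:piece}
p\le-z_u-3|u|+(\kappa'+2)h_u .
\end{equation}
Indeed, its last term is at most $\kappa'h_u$. Its first two terms are $-z_v-3|v|$ for some $v\succeq u$. If $v\ne u$, then $-z_v\le-z_u+2h_u+2$ and $|v|\ge|u|+1$.

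Fix $z$. Call $u$ \emph{shielded} if $-z_u-3|u|+2\kappa h_u\le p_v$ for some $\varnothing\ne v\preceq u$. Call $w$ \emph{dead} if some $u\preceq w$ is shielded, and \emph{live} otherwise. The live nodes form a subtree containing the root. By \eqref{eq:piece}, if $u$ is dead, then every piece with base $\succeq u$ is bounded above by a step piece $p_v$ with $v\preceq u$.

\begin{Lemma}\label{lem:live}
The live subtree has fewer than $36$ leaves. If $v\ne\varnothing$ has a live child, then $h_v>1/(2\kappa+2)$.
\end{Lemma}
\begin{Proof}
Let $v\ne\varnothing$ be live. Comparison with $p_v$ gives $\sigma_v<2h_v$. If $u$ is a live strict descendant of $v$, comparison with $p_v$ and the bound $-z_u\le-z_v+h_v+h_u+2$ give
\begin{equation}\label{eq:live}
h_v+(2\kappa+1)h_u>1+\kappa\sigma_v .
\end{equation}
Since $h_u\le h_v$, this proves the second claim.

For the first claim, suppose that the live subtree is not a path. Consider its shallowest node with two live children, and let $H$ be the Euclidean norm of $h$ over all children of that node. Each live child $v$ has $h_v>H/\sqrt5$. Because there is another live child, also $\sigma_v>H/\sqrt5$. By \eqref{eq:live}, every deeper live node $u$ satisfies $(2\kappa+1)h_u>(\kappa/\sqrt5-1)H$, and so $h_u>H/6$. The live leaves are incomparable, and their values $h^2$ sum to at most $H^2$. There are therefore fewer than $36$ of them.
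\end{Proof}

The following lemma is the central step of the construction.

\begin{Lemma}\label{lem:sparse}
If $h_\varnothing\le30N^{3/2}$, then only $O(k^4)$ internal nodes $w$ have a child $wc$ with $\phi_{wc}(z)\ne\phi_w(z)$.
\end{Lemma}
\begin{Proof}
Let $j=|wc|$. The list of pieces of $wc$ differs from that of $w$ in three ways: $p_{wc}$ is added, the pieces of intervals starting at $j$ are added, and the pieces of intervals ending at $j$ are modified. Call all of these the \emph{affected} pieces. If each affected piece either keeps its value or has all its versions bounded above by unaffected pieces, then $\phi_{wc}(z)=\phi_w(z)$.

\emph{Each depth contributes $O(k)$ nodes.} By Lemma~\ref{lem:live}, each depth has fewer than $36$ live nodes. Suppose that $w$ is dead. The added pieces are then bounded by an unaffected step piece, and so are the modified pieces with a dead base. A modified piece with a live base $u$ changes its value only if $wc$ is the unique maximizer of $h$ among the descendants of $u$ at depth $j$. At most $k$ intervals end at $j$, and each has fewer than $36$ live bases. So at most $36(k+1)$ nodes $w$ contribute at this depth.

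\emph{Only $O(k^3)$ depths contribute.} Let $j<N$. Then $j$ is the midpoint of a unique dyadic interval $I=[s,t]$, and every dyadic interval with endpoint $j$ is a proper subinterval of $I$. Put $u=w_s$. All affected pieces have base $\succeq u$ and weight at most $\kappa_I-4$. If $u$ is dead, they are bounded by an unaffected step piece.

Call $I$ \emph{flat at $u$} if some $v\succeq u$ at depth $t$ has $h_v\ge(1-1/\kappa)h_u$. Since $t>j$, the piece $p_{I,w}=p_{I,wc}$ is unaffected, and its maximum excludes no descendant of $u$ at depth $t$. If $I$ is flat at $u$, then
\[
p_{I,w}\ge-z_u-3s+(\kappa_I-2)h_u .
\]
By \eqref{eq:piece}, this bounds all affected pieces. Thus a depth $j<N$ contributes only if its interval $I$ is not flat at some live node of depth $s$.

Fix a maximal live path and one of the $k$ interval lengths. Consider the intervals of that length that start at a node of the path and are not flat there. At most two of them contain the depth of the last node of the path. Across each of the others, $h$ decreases along the path by at least the factor $1-1/\kappa$, and by Lemma~\ref{lem:live} it stays above $1/(2\kappa+2)$. Their number is at most $\kappa\ln(30N^{3/2}(2\kappa+2))=O(k^2)$. Summing over the paths and the lengths, and adding the depth $j=N$, gives $O(k^3)$ depths.
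\end{Proof}

We now place the tree in a space whose dimension is logarithmic in its size. Put $R_0=10N^{3/2}$ and $d_0=\lceil C_1N^7\log M\rceil$. If the absolute constant $C_1$ is large enough, there are unit vectors $a_u\in\mathbb R^{d_0}$, $u\in\mathcal T$, with
\[
|\langle a_u,a_v\rangle|\le\frac1{16R_0^2}\qquad(u\ne v).
\]
Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. From now on $z_u=\langle a_u,x\rangle$, and $\phi_w$ is regarded as a convex function of $x\in\mathbb R^{d_0}$.

\begin{Lemma}\label{lem:embed}
There is $\Lambda=O(k^5)$, with $\Lambda\ge1$, such that the following hold on $\mathbb B(2R_0)$.
\begin{enumerate}
\item At each point, fewer than $8R_0^2$ nodes have $|z_u|>1$.
\item Each $\phi_w$ is $\Lambda$-Lipschitz. So is $\sum_{|w|<N}\lambda_w(\phi_{wc_w}-\phi_w)$, for every choice of letters $c_w$ and coefficients $\lambda_w\in[-1,1]$.
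\item For a leaf $P$, we have $\phi_P(x)\ge-3N-1$ whenever $z_P\le1$, while $\phi_P(x^\circ)\le-5N+1$ for some $x^\circ\in\mathbb B(R_0)$.
\end{enumerate}
\end{Lemma}
\begin{Proof}
By Gershgorin's theorem, the Gram matrix of at most $16R_0^2$ of the vectors has norm at most $2$. For any such set of nodes, $\sum\langle a_u,x\rangle^2\le2\|x\|^2$. This proves (1). Applied to the union of two supports, it also gives $\|y(x)-y(x')\|\le\sqrt2\|x-x'\|$ on $\mathbb B(2R_0)$.

By induction from the leaves, $h_u$ is $1$-Lipschitz in the coordinates of $y$ in the subtree of $u$. Hence each $\phi_w$ is $(1+3\kappa)$-Lipschitz in $x$, and $h_\varnothing\le\|y\|\le3R_0$. By Lemma~\ref{lem:sparse}, only $O(k^4)$ terms of the sum in (2) are nonzero at either of two given points. Each term is $O(k)$-Lipschitz, which proves (2).

The first claim of (3) follows from $\phi_P\ge p_P$. For the second, take $x^\circ=5N\sum_{u\preceq P}a_u$. Then $\|x^\circ\|^2\le50N^2(N+1)\le R_0^2$. At this point, $|z_u-5N|\le1$ on the path and $|z_u|\le1$ off it. So $h$ vanishes off the path, and every piece of $\phi_P$ is at most $-5N+1$.
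\end{Proof}

\subsubsection{The lower bound}
We can now combine the two constructions.

\begin{Theorem}\label{thm:lower}
Let $\mathcal G$ satisfy Assumption~\ref{as:graph}, and let $d\ge CT^9\log(2nbT)$. For every $(T,b)$-protocol, there are costs satisfying Assumption~\ref{as:cost} for which
\[
\E[f(\hat x)]-f^\star\ge\frac{c\,LR\,\Psi}{\log n\cdot\log^5(2T)} .
\]
\end{Theorem}
\begin{Proof}
\emph{Parameters.} Take $A,B$ from Lemma~\ref{lem:graph}, and put $\Delta_0=\dist(A,B)$. Let $N=2^k$ be the least power of two with $N\ge8\lceil T/\Delta_0\rceil$. Then $N\le16T$ and $N^{-1/2}\ge\psi(\Delta_0)/6$. Set
\[
J=\lceil C_2N^2\log(2nbT)\rceil,\quad M=2^J,\quad m=\lceil d_0\Lambda^2R_0^2\rceil,\quad\mathcal B=n^2bT+J .
\]
Since $\log m=O(\log(NJ))$, the quantity $\theta$ of Lemma~\ref{lem:path} satisfies
\[
\log(2^N\theta)\le O\big(N\log(NJ)+\log(2nbT)\big)-J/2 .
\]
For a large enough absolute constant $C_2$, it follows that
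\begin{equation}\label{eq:small}
\frac1M+2^N\theta\le\frac1{16R_0^2}.
\end{equation}
Also $d_0=O(T^9\log(2nbT))$, so $d_0\le d$ when $C$ is large enough. The costs will depend only on the first $d_0$ coordinates, and we ignore the others.

\emph{Costs.} Draw labels from the hard distribution. If Alice's label at $w$ is $(c,s)$, let $w$ contribute $\frac sm(\phi_{wc}-\phi_w)$, which is zero for a blank label. Let $H_{\mathrm A}$ be the sum of these contributions, and define $H_{\mathrm B}$ from Bob's labels in the same way. With $\mu=1/\Lambda$, put
\[
F_{\mathrm A}=(\phi_\varnothing+H_{\mathrm A})_\mu+\|x\|^2/R_0^2,\qquad F_{\mathrm B}=-(H_{\mathrm B})_\mu,
\]
and subtract from each its value at $0$. By Lemma~\ref{lem:embed}-(2), both are $3\Lambda$-Lipschitz on $\mathbb B(R_0)$.

On the path, $\alpha_i^\star-\beta_i^\star=m$, so the contributions telescope. Off the path, the two values of $s$ differ by $0$ or $1$. Therefore
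\[
\phi_\varnothing+H_{\mathrm A}-H_{\mathrm B}=\phi_P+Q,
\]
where $Q$ is $(\Lambda/m)$-Lipschitz on $\mathbb B(2R_0)$, again by Lemma~\ref{lem:embed}-(2). On $\mathbb B(R_0)$, the function $Q_\mu$ varies by at most $1$. By Lemma~\ref{lem:smooth}, its gradient there is Lipschitz with constant $d_0\Lambda^2/m\le R_0^{-2}$. The quadratic term thus makes $F=F_{\mathrm A}+F_{\mathrm B}$ convex on $\mathbb B(R_0)$ for every realization of the labels.

Smoothing changes $\phi_P$ by at most $1$, and the quadratic term lies in $[0,1]$. Lemma~\ref{lem:embed}-(3) now gives
\begin{equation}\label{eq:gap}
F(x)-F(x^\circ)\ge2N-6\ge N\qquad\text{if }x\in\mathbb B(R_0)\text{ and }\langle a_P,x\rangle\le1 .
\end{equation}
Extend $F_{\mathrm A}$ and $F_{\mathrm B}$ by Lemma~\ref{lem:extend}, with $\ell=3\Lambda$ and $r=R_0$. Give each agent in $A$ the cost
\[
f_i(x)=\frac{LR}{15\Lambda R_0}\,\hat F_{\mathrm A}(R_0x/R).
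\]
Give each agent in $B$ the same expression with $\hat F_{\mathrm B}$, and give all other agents the zero function. By Lemma~\ref{lem:extend}, these costs satisfy Assumption~\ref{as:cost}.

\emph{Simulation.} Fix the randomness of the protocol, and divide its rounds into epochs of length at most $\Delta_0$, numbering $\lceil T/\Delta_0\rceil$ in all. Suppose that Alice and Bob know all messages sent before an epoch. Messages sent by $A$ during the epoch cannot influence those sent by $B$ during the same epoch. So Bob computes the latter and sends them to Alice. She then computes all other messages of the epoch and sends Bob those of $A$, from which he recovers the rest.

At the end, one of the two knows $\hat x$. That player projects $R_0\hat x/R$ onto $\mathbb B(R_0)$ to obtain $x'$, and lists the leaves $u$ with $\langle a_u,x'\rangle>1$. The player announces the last letter of a uniformly chosen leaf from the list, or an arbitrary letter if the list is empty. This protocol has $2\lceil T/\Delta_0\rceil+1<N/2$ messages and at most $\mathcal B$ bits.

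The list has fewer than $8R_0^2$ entries. By Lemma~\ref{lem:path} and \eqref{eq:small}, it contains $P$ with probability at most $1/2$. When it does not, \eqref{eq:gap} and Lemma~\ref{lem:extend} give
\[
f(\hat x)-f^\star\ge\frac{|A|}n\cdot\frac{LRN}{15\Lambda R_0}
=\frac{|A|}n\cdot\frac{LR}{150\Lambda\sqrt N}
\ge\frac{LR}{900\Lambda}\cdot\frac{|A|}n\,\psi(\Delta_0).
\]
Averaging over the randomness of the protocol, some realization of the costs has error at least half of this amount. Lemma~\ref{lem:graph} and $\Lambda=O(\log^5(2T))$ complete the proof.
\end{Proof}

\begin{Corollary}\label{cor:rate}
Let $D_{\mathcal G}=\big(n^{-2}\sum_{i,j}\sqrt{\dist(i,j)}\big)^2$, and let $T$ be at least the diameter of $\mathcal G$. Suppose that
\[
Cd\log(ndT)\le b\le\frac{2^{d/(CT^9)}}{2nT}.
\]
Under Assumptions~\ref{as:graph} and~\ref{as:cost}, the least worst-case error of a $(T,b)$-protocol is $LR\sqrt{D_{\mathcal G}/T}$, up to factors polylogarithmic in $n$ and $T$.
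\end{Corollary}
\begin{Proof}
For such $T$ we have $\Psi=\sqrt{D_{\mathcal G}/T}$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{Proof}

\begin{Remark}
Theorem~\ref{thm:lower} needs some restriction on both $b$ and $d$. With unlimited messages, the agents could exchange their functions. In low dimension, randomized smoothing gives two agents an error of order $LRd^{1/4}/T$ \cite{Scaman}, so $d$ must be at least of order $T^2$ up to logarithms. We have not optimized the exponent $9$ or the powers of the logarithms.
\end{Remark}

\section{Examples}\label{sec:examples}

\subsection{Simple Networks}
For two agents, put $K=LR/\epsilon$ and let $K$ be large. By Theorem~\ref{thm:upper}, accuracy $\epsilon$ is reached in $O(K^2\log^3K)$ rounds with messages of $O(d\log(dK))$ bits. By Theorem~\ref{thm:lower}, any protocol that reaches it in $T\le cK^2/\log^{10}K$ rounds has $4bT\ge2^{cd/K^{18}}$.

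On a directed ring, $D_{\mathcal G}=\Theta(n)$, so $\tilde\Theta(nK^2)$ rounds are necessary and sufficient. For a clique with a bidirectional path of length $n^{3/4}$ attached, the diameter has order $n^{3/4}$ and the mean distance has order $n^{1/2}$. However, $D_{\mathcal G}=\Theta(n^{1/4})$, and for large $K$ the number of rounds is $\tilde\Theta(n^{1/4}K^2)$.

\subsection{Privacy Enhancement Example}
Every instance in Theorem~\ref{thm:lower} can arise from the scheme of Sec.~\ref{sec:motivation}. Let all agents start with the same convex $L$-Lipschitz cost $F_i=f$. Fix a spanning in-tree, and let each agent other than the root send its parent the function $\sum_j(f-f_j)$, where $j$ ranges over the agent's subtree. Then \eqref{eq:mask} produces exactly the costs $f_i$, and each net mask $f_i-f$ is $2L$-Lipschitz.

Before masking, any agent could solve this problem alone, and arbitrary convex local costs would need only $O(K)$ rounds on a fixed network. After masking, every protocol that works from the masked costs, with $b$ and $d$ as in Theorem~\ref{thm:lower}, needs $\tilde\Omega(K^2)$ rounds in the worst case. This is a statement about worst-case Lipschitz masks, and particular families of masks may be cheaper.

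\section{Conclusions}
For a convex average of Lipschitz non-convex costs in high dimension, the optimal error after $T$ rounds is $LR\Psi$ up to logarithmic factors, on every strongly connected directed graph. Function values and messages of nearly linear length attain it. Gradients, complete knowledge of the local costs, unlimited computation and far longer messages can improve it only by logarithmic factors. The exact logarithmic factors, and the smallest dimension in which the lower bound holds, remain open.

\end{document}
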